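\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vh}{\widehat{\mathcal{V}}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf A sharp smoothness threshold for the uniform convergence of functional partial least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functional partial least squares (FPLS) recovers the slope of a scalar-on-function regression in $L^2$. Zhou and Lockhart obtained uniform consistency for sparsely observed curves under the extra hypothesis that the population FPLS approximations converge uniformly. We determine how much smoothness this hypothesis takes. Suppose that the eigenvalue gaps follow a power law and the eigenfunctions are uniformly bounded, and measure smoothness by the rate of principal component approximation. Then the hypothesis holds for all slopes of smoothness $\alpha$ if and only if $\alpha\ge 1/2$. For trigonometric eigenfunctions the threshold in $L^q$, $q>2$, is $1/2-1/q$. Below it, an explicit H\"older slope with an absolutely convergent principal component series has FPLS errors that tend to infinity, with an exponent that we find exactly. This divergence persists when the covariance functions are replaced by any estimators with a polynomial rate, provided that the number of components diverges and stays below a small power of the sample size.
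\end{abstract}

\section{Introduction}

Scalar-on-function regression explains a real response $Y$ by a random curve $X$ on $[0,1]$ through
\[
Y=\mu_Y+\int\beta(X-\mu_X)+\sigma_\varepsilon\varepsilon ,
\]
where $\varepsilon$ is centred and uncorrelated with $X$. An estimate of the slope $\beta$ is usually read from its graph, and its peaks are taken to mark influential times. Such a reading needs accuracy in the supremum norm.

Write $v_A(s,t)=\mathrm{cov}\{X(s),X(t)\}$, assumed continuous, and $v_C(t)=\mathrm{cov}\{Y,X(t)\}$. Let $\V$ be the integral operator with kernel $v_A$, so that $v_C=\V\beta$. Its positive eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\phi_1,\phi_2,\ldots$. We consider identifiable slopes $\beta=\sum_j b_j\phi_j$. The functional principal component (FPC) approximation with $p$ terms is $\Pi_p\beta=\sum_{j\le p}b_j\phi_j$. The $L^q$ norm is $\|\cdot\|_q$, and $\ip{\cdot}{\cdot}$ is the $L^2$ inner product.

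\subsection{Convergence of functional partial least squares}

Functional partial least squares (FPLS) works in the Krylov subspace $\KS_p=\mathrm{span}(v_C,\ldots,\V^{p-1}v_C)$ \citep{DH}. Its population approximation $\beta_p$ minimizes the excess prediction risk $\ip{\beta-\theta}{\V(\beta-\theta)}$ over $\theta\in\KS_p$. Equivalently, $\beta-\beta_p=r_p(\V)\beta$, where the polynomial $r_p$ attains
\begin{equation}\label{eq:Ep}
E_p=\min\Big\{\sum_j\lambda_jb_j^2r(\lambda_j)^2:\ \deg r\le p,\ r(0)=1\Big\}.
\end{equation}
Thus $\beta_p$ is the $p$th conjugate gradient iterate for the equation $\V\beta=v_C$ \citep{PdH}.

In Hilbert norms these iterates are well understood. \citet{NP} proved convergence, with rates, in the scale of norms generated by powers of $\V$; see also \citet{Hanke} and \citet{CM}. When $\lambda_j$ is of order $j^{-a}$, the risk bound for $p$ iterations matches that for $p^{1+2/a}$ principal components. \citet{VY} showed that this exponent is tight. \citet{BCT} obtained nearly minimax $L^2$ and prediction rates for a variant of FPLS with fully observed curves. These results support the view that FPLS is more economical than FPC \citep[cf.][]{deJong}.

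A Sobolev-type embedding turns such statements into uniform ones, at the price of half a derivative. For Fourier partial sums that price is an artefact of the embedding, since they converge uniformly for every periodic H\"older function. The results above do not say whether the same is true of FPLS. In finite dimensions it is known that partial least squares can expand individual coefficients instead of shrinking them \citep{BD,LC,Foschi}, and \citet{Rude} observed numerically that pointwise conjugate gradient errors can grow before termination.

\subsection{Sparsity and uniform consistency}

In longitudinal studies the $i$th of $n$ curves is seen only through a few noisy values $X_i(T_{il})+\sigma_ee_{il}$. Pooling the subjects yields estimators $\hat v_A$ and $\hat v_C$ \citep{YMWa,YMWb}. For such designs \citet{YYa,YYb} have recently found minimax rates in quadratic losses. Supremum norm rates for estimated eigenfunctions are studied by \citet{HW}.

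\citet{ZL} built an FPLS estimator, called PLEASS, on the pooled estimators. Let $\hat v_A$ be symmetric, with integral operator $\Vh$, which may be indefinite. PLEASS orthonormalizes $\hat v_C,\ldots,\Vh^{p-1}\hat v_C$ with respect to $\hat v_A$ and returns
\begin{equation}\label{eq:hat}
\hat\beta_p=\mathop{\rm arg\,min}\big\{\ip{\theta}{\Vh\theta}-2\ip{\theta}{\hat v_C}:\ \theta=s(\Vh)\hat v_C,\ \deg s<p\big\}.
\end{equation}
We call $\hat\beta_p$ well defined if $\ip{\theta}{\Vh\theta}>0$ for every nonzero polynomial $s$ in \eqref{eq:hat}. As in their proofs, the orthonormalization is exact, with no numerical cut-off.

Their Theorem 1 gives $\|\hat\beta_p-\beta\|_2\to0$ in probability when $p$ grows slowly. It also gives $\|\hat\beta_p-\beta\|_\infty\to0$ in probability, under a stronger growth restriction and the extra hypothesis
\begin{equation}\label{eq:hyp}
\|\beta_p-\beta\|_\infty\to0 .
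\end{equation}
We ask when \eqref{eq:hyp} can be deleted, and whether $L^2$ can be replaced by a stronger $L^q$ norm without it.

For power-law eigenvalue gaps and bounded eigenfunctions, we show that \eqref{eq:hyp} holds throughout a smoothness class exactly when the smoothness is at least $1/2$. The half derivative is therefore really lost. For trigonometric eigenfunctions we give, for each $q>2$, an explicit H\"older slope with $\|\beta_p-\beta\|_q\to\infty$ along the whole sequence. PLEASS inherits this divergence over a polynomial range of $p$, which contains every sequence admitted by the uniform part of their theorem.

Section \ref{sec:con} describes the slopes and Section \ref{sec:asy} states the results. Section \ref{sec:ill} works out a Brownian example, and Section \ref{sec:dis} discusses limitations. All proofs are in the appendices.

\section{Construction}\label{sec:con}

\subsection{Covariances and slopes}

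We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. The following conditions are used.
\begin{itemize}
\item[(A1)] $\lambda_j-\lambda_{j+1}\asymp j^{-a-1}$ for some $a>1$. Hence $\lambda_j\asymp j^{-a}$.
\item[(A2)] $\sup_j\|\phi_j\|_\infty<\infty$.
\item[(A3)] The sequence $\phi_j(t)$, $j\ge1$, is one of $\sqrt2\cos(\pi jt)$, $\sqrt2\sin(\pi jt)$ and $\sqrt2\sin\{\pi(j-\frac12)t\}$.
\end{itemize}
Condition (A1) is a two-sided form of the spacing condition of \citet{HH}, and (A3) implies (A2). With $a=2$, the three systems include, in order, Brownian motion minus its time average, the Brownian bridge, and Brownian motion.

For $\alpha>0$, let $\mathcal B_\alpha$ consist of the slopes for which there is $K<\infty$ with
\[
\|\beta-\Pi_m\beta\|_2\le K(m+1)^{-\alpha},\qquad
\|\beta-\Pi_m\beta\|_\infty\le K(m+1)^{-\alpha}\log(m+2)
\]
for all $m\ge0$. Denote the least such $K$ by $K_\alpha(\beta)$. By definition, FPC converges uniformly on every $\mathcal B_\alpha$. Under (A3) and for $\alpha\le1$, the class contains each $\alpha$-H\"older function that satisfies, respectively, $\int\beta=0$, $\beta(0)=\beta(1)=0$, or $\beta(0)=0$. This follows by reflection from Jackson's theorem and the logarithmic bound on Lebesgue constants \citep[Chapters II and III]{Zyg}.

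Our example is, for any $\gamma\ge\alpha+1$,
\begin{equation}\label{eq:ex}
\beta=\sum_{i\ge0}2^{-i\alpha}\phi_{2^i}+\sum_{j\ge1}j^{-\gamma}\phi_j .
\end{equation}
Its coefficients are positive and satisfy $\sum_{j\ge m}b_j\lesssim m^{-\alpha}$. Under (A2) it therefore lies in $\mathcal B_\alpha$, with $\|\beta-\Pi_p\beta\|_\infty\lesssim p^{-\alpha}$. Under (A3) it is $\alpha$-H\"older when $\alpha<1$, and the second sum has any prescribed number of derivatives once $\gamma$ is large.

\subsection{Source of the divergence}

Throughout, $2<q\le\infty$ and
\[
N=p^{1+2/a},\qquad \delta=\tfrac12-\tfrac1q,\qquad \Delta_p=\exp\big(\sqrt{\log p}\,\log\log p\big)=p^{o(1)}.
\]

Here is an informal account of the mechanism. A polynomial of degree about $p$ can suppress the indices below $N$ without amplifying any coefficient. Placing $k$ further roots at the heavy indices near $2N,4N,\ldots,2^kN$ lowers the risk \eqref{eq:Ep}, but it multiplies the light coefficients near $N$ by roughly $2^{ak^2/2}$. The exchange pays until the light coefficients together carry as much $L^2$ mass as one heavy coefficient. At that point about $N$ consecutive coefficients of the error have a common sign and size about $N^{-\alpha-1/2}$. They add up to a peak of height $N^{1/2-\alpha}$.

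The proof does not compute $r_p$. It shows that every polynomial whose risk is comparable to that of this construction has such a run of coefficients. This is why the argument survives estimation of $v_A$ and $v_C$.

\section{Asymptotic properties}\label{sec:asy}

The constants $C$ and $p_0$ below depend only on $v_A$, $\alpha$, $q$ and, where it appears, $\gamma$. We begin with the upper bound. Convergence for $\alpha>\delta$ can also be deduced from the Hilbert norm theory by embedding. What Theorem \ref{thm:up} adds is the logarithmic gain, which settles the endpoint $\alpha=\delta$.

\begin{Theorem}\label{thm:up}
Assume (A1) and (A2), and let $\alpha\ge\delta$. For all $\beta\in\mathcal B_\alpha$ and $p\ge p_0$,
\[
\|\beta_p-\beta\|_q\le C\,K_\alpha(\beta)\,p^{(1+2/a)(\delta-\alpha)}(\log p)^{-1/2}.
\]
In particular, \eqref{eq:hyp} holds on $\mathcal B_{1/2}$.
\end{Theorem}

The main result shows that a single slope attains this exponent at every large $p$, on both sides of the threshold. Put
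\[
\zeta=\|\hat v_A-v_A\|_2+\|\hat v_C-v_C\|_2,\qquad \kappa=\frac{a}{(a+2)(a+\gamma+2)} .
\]

\begin{Theorem}\label{thm:low}
Assume (A1) and (A3). Let $\alpha>0$ and $\gamma\ge\alpha+1$, and let $\beta$ be given by \eqref{eq:ex}. The following hold for every $p\ge p_0$.
\begin{itemize}
\item[(a)] The population error satisfies
\[
\Delta_p^{-C}\,p^{(1+2/a)(\delta-\alpha)}\le\|\beta_p-\beta\|_q\le\Delta_p^{C}\,p^{(1+2/a)(\delta-\alpha)}.
\]
\item[(b)] For every symmetric $\hat v_A$ and every $\hat v_C$ with $\zeta\le p^{-1/\kappa}$, the estimator $\hat\beta_p$ is well defined and
\[
\|\hat\beta_p-\beta\|_q\ge\Delta_p^{-C}\,p^{(1+2/a)(\delta-\alpha)}.
\]
\end{itemize}
\end{Theorem}

In the supremum norm, trigonometric eigenfunctions are not needed if a subsequence suffices.

\begin{Theorem}\label{thm:gen}
Assume (A1) and (A2), and let $\alpha>0$ and $\gamma\ge\alpha+1$. The signs of the coefficients $b_j$ of \eqref{eq:ex} can be changed so that the resulting slope, which lies in $\mathcal B_\alpha$, satisfies
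\[
\|\beta_p-\beta\|_\infty\ge\Delta_p^{-C}\,p^{(1+2/a)(1/2-\alpha)}
\]
for infinitely many $p$. Consequently \eqref{eq:hyp} holds for all $\beta\in\mathcal B_\alpha$ if and only if $\alpha\ge1/2$.
\end{Theorem}

The loss also matters above the threshold. The FPC error for these slopes is $O(p^{-\alpha})$, so in the supremum norm FPLS is polynomially worse than FPC with the same number of components whenever $\alpha<(a+2)/4$. This holds at all large $p$ in Theorem \ref{thm:low}(a), and along a subsequence in Theorem \ref{thm:gen}.

Theorem \ref{thm:low}(b) is deterministic, so it covers data-driven choices of $p$, including cross-validation.

\begin{Corollary}\label{cor}
In the setting of Theorem \ref{thm:low}, let $\alpha<\delta$. Suppose that $n^{\rho}\zeta\to0$ in probability for some $\rho>0$.
\begin{itemize}
\item[(a)] If a possibly random $\hat p\le n^{\rho\kappa}$ tends to infinity in probability, then $\|\hat\beta_{\hat p}-\beta\|_q\to\infty$ in probability.
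\item[(b)] There is $c>0$ such that $\Pr\big(\min_{0\le p\le n^{\rho\kappa}}\|\hat\beta_p-\beta\|_q\ge c\big)\to1$, where $\hat\beta_0=0$.
\end{itemize}
\end{Corollary}

\begin{Remark}\rm
Under their conditions (C1)--(C14), \citet[Lemma 1]{ZL} quote the following uniform rates for local linear smoothers from \citet{YMWa,YMWb}: $\zeta_A=n^{-1/2}h_A^{-2}$ for $\hat v_A$, and $n^{-1/2}(h_\mu^{-1}+h_C^{-1})$ for $\hat v_C$. The bandwidths are such that $nh_A^6$, $nh_\mu^4$ and $nh_C^4$ diverge, so one may take $\rho=1/6$. The distributional conditions are met, for instance, when $a>3$, all variables other than the times are centred Gaussian, and each curve is observed at a fixed number $L\ge2$ of uniform times.

Their growth condition (C16) implies $\tau_p^{-1}\max(1,\|v_A\|_\infty)^{2p}\zeta_A\to0$, where $\tau_p$ is the least eigenvalue of the matrix $[\ip{\V^{i+1}\beta}{\V^j\beta}]_{i,j\le p}$. Since $\tau_p\le\lambda_1^{2p+1}\|\beta\|_2^2$ and $\lambda_1<\sum_j\lambda_j\le\|v_A\|_\infty$, it forces $p=O(\log n)$. Corollary \ref{cor}(a) thus applies to every diverging sequence allowed by (C16).
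\end{Remark}

The last result shows that neither the Krylov subspace nor the rough part of the slope causes the failure by itself.

\begin{Proposition}\label{prop}
Assume (A1) and (A2), and let $\alpha>0$.
\begin{itemize}
\item[(a)] For the slope \eqref{eq:ex}, $\min_{\theta\in\KS_p}\|\theta-\beta\|_\infty\lesssim p^{-(1+2/a)\alpha}$.
\item[(b)] For the slope $\beta=\sum_{i\ge0}2^{-i\alpha}\phi_{2^i}$, $\|\beta_p-\beta\|_\infty\lesssim p^{-(1+2/a)\alpha}$.
\end{itemize}
\end{Proposition}

\section{Illustration}\label{sec:ill}

Let $X$ be Brownian motion minus its time average, so that $\lambda_j=(\pi j)^{-2}$ and $\phi_j(t)=\sqrt2\cos(\pi jt)$. For $0<\alpha<1$ and $\gamma=2$, the slope \eqref{eq:ex} is a Weierstrass function plus a parabola:
\[
\beta(t)=\sqrt2\sum_{i\ge0}2^{-i\alpha}\cos(2^i\pi t)+\sqrt2\,\pi^2\Big(\frac16-\frac t2+\frac{t^2}4\Big).
\]
Section \ref{sec:asy} gives the following population errors in the supremum norm.
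\begin{center}
\begin{tabular}{lll}
\hline
Slope & Approximation with $p$ components & Error\\
\hline
Weierstrass function & FPLS & $O(p^{-2\alpha})$\\
Parabola & FPLS & $O(p^{-1})$\\
Their sum & FPC & $O(p^{-\alpha})$\\
Their sum & Best element of $\KS_p$ & $O(p^{-2\alpha})$\\
Their sum & FPLS & $p^{1-2\alpha+o(1)}$\\
\hline
\end{tabular}
\end{center}
For $\alpha<1/2$, FPLS converges uniformly for each summand and is unbounded for the sum. The slopes that satisfy \eqref{eq:hyp} therefore do not form a linear space.

\section{Conclusion and discussion}\label{sec:dis}

Under (A1) and (A2), hypothesis \eqref{eq:hyp} is automatic on $\mathcal B_\alpha$ exactly when $\alpha\ge1/2$. Under (A1) and (A3), the $L^2$ consistency of PLEASS for all identifiable slopes cannot be strengthened to any $L^q$ with $q>2$, even for H\"older slopes.

Three limitations remain. First, the statements are asymptotic, and the factor $\Delta_p^C$ makes them uninformative for the handful of components common in applications. Second, the rate at the endpoint $\alpha=\delta$ is located only between $\Delta_p^{-C}$ and $C(\log p)^{-1/2}$.

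Third, Corollary \ref{cor} says nothing about $p>n^{\rho\kappa}$. Some restriction is unavoidable in a result that covers all estimators of $v_A$ and $v_C$, because these may do the regularizing themselves. For example, $\hat v_A=v_A$ and $\hat v_C=\Pi_pv_C$ give $\zeta\asymp p^{-a-\alpha}$ and $\hat\beta_p=\Pi_p\beta$, which converges uniformly. For $\alpha<\delta$, the best exponent in Theorem \ref{thm:low}(b) thus lies between our $\kappa$ and $1/(a+\alpha)$. We have not determined it.

\appendix

\section{Polynomial inequalities}

Let $f$ be a real polynomial of degree at most $d$ with $|f|\le1$ on $[-1,1]$. The inequalities of Markov, Bernstein and Chebyshev \citep[Section 5.1]{BE} state, respectively, that
\begin{gather*}
|f'(y)|\le d^2\quad(|y|\le1),\qquad |f'(y)|\le d(1-y^2)^{-1/2}\quad(|y|<1),\\
|f(y)|\le\big(|y|+\sqrt{y^2-1}\big)^d\quad(|y|\ge1).
\end{gather*}

For integers $\ell,h\ge1$ and $z>0$, define
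\[
G_{\ell,h,z}(x)=\prod_{i=1}^{\ell-1}\Big\{1-\frac{x}{z\sin^2(\pi i/\ell)}\Big\}^h .
\]
This polynomial has degree $(\ell-1)h$ and equals one at zero, and its roots are at least $z/\ell^2$. At $x=z\sin^2\omega$ it equals $\{\sin(\ell\omega)/(\ell\sin\omega)\}^{2h}$. Hence
\begin{equation}\label{eq:G}
0\le G_{\ell,h,z}(x)\le\min\{1,z/(\ell^2x)\}^h,\qquad 0<x\le z .
\end{equation}

\section{Technical details: lemmas and proofs}

Throughout, $p$ is sufficiently large, and constants may change from line to line. We write $f\preceq g$ if $f\le\Delta_p^Cg$.

The first lemma bounds the error in terms of the risk. Its Steps 1 and 2 follow classical conjugate gradient arguments \citep{NP,Hanke}.

\begin{Lemma}\label{lem:up}
Assume (A1) and (A2). Let $\alpha>0$, $K_\alpha(\beta)\le1$ and $E_p>0$, and define $M$ by $E_p=M^{-a-2\alpha}$. Then $M\gtrsim N$ and
\[
\|\beta_p-\beta\|_q\lesssim M^{\delta-\alpha}(\log M)^{-1/2}.
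\]
\end{Lemma}

\begin{proof}
We use repeatedly that $\sum_{j\ge m}\lambda_jb_j^2\lesssim m^{-a-2\alpha}$.

\emph{Step 1.} Fix an integer $h$ with $2ah>a+2\alpha$. Put $j_0=\lfloor p/2\rfloor$, $\ell=\lceil p/(2h)\rceil$, $z=\lambda_{j_0+1}$ and
\[
g_0(x)=G_{\ell,h,z}(x)\prod_{j\le j_0}(1-x/\lambda_j).
\]
Then $\deg g_0\le p$, $g_0(0)=1$ and $z/\ell^2\asymp N^{-a}$. By \eqref{eq:G},
\begin{equation}\label{eq:g0}
|g_0(\lambda_j)|\lesssim\min(1,j/N)^{ah}\quad\text{for all }j .
\end{equation}
Summation over dyadic blocks gives $E_p\lesssim N^{-a-2\alpha}$, that is, $M\gtrsim N$.

\emph{Step 2.} Write $r=r_p$. Since $E_p>0$, more than $p$ coefficients $b_j$ are nonzero. By the normal equations, $r$ is orthogonal to all polynomials of degree below $p$ under the measure with masses $\lambda_j^2b_j^2$ at the points $\lambda_j$. It therefore has $p$ simple roots $0<\theta_1<\cdots<\theta_p$. Put $S=\sum_i1/\theta_i$ and $\tilde r(x)=r(x)/(1-x/\theta_1)$.

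As $r-\tilde r=-x\tilde r/\theta_1$, orthogonality gives $E_p=\sum_j\lambda_jb_j^2r(\lambda_j)\tilde r(\lambda_j)$. The product $r\tilde r$ is nonpositive for $x\ge\theta_1$, and is at most $e^{-Sx}$ on $[0,\theta_1]$. Another dyadic summation gives
\[
E_p\le\sum_j\lambda_jb_j^2e^{-S\lambda_j}\lesssim S^{-1-2\alpha/a}.
\]
Thus $S\lesssim M^a$. The product form of $r$ also shows that
\begin{equation}\label{eq:growth}
|r(x)|\le e^{Sx},\qquad |r'(x)|\le Se^{Sx},\qquad x\ge0 .
\end{equation}

\emph{Step 3.} Let $m=\lceil M(\epsilon\log M)^{-1/a}\rceil$, where the constant $\epsilon>0$ is so small that $e^{S\lambda_m}\le M^{\delta/2}$. Split $\beta-\beta_p=f_1+f_2$ according to whether $j\le m$ or $j>m$.

We have $\|f_1\|_2\lesssim E_p^{1/2}m^{a/2}$. By (A2) and Cauchy--Schwarz, $\|f_1\|_\infty\lesssim E_p^{1/2}m^{(a+1)/2}$. Interpolation yields
\[
\|f_1\|_q\lesssim E_p^{1/2}m^{a/2+\delta}\lesssim M^{\delta-\alpha}(\log M)^{-1/2}.
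\]
Summation by parts gives
\[
f_2=r(\lambda_{m+1})(\beta-\Pi_m\beta)+\sum_{j>m}\{r(\lambda_{j+1})-r(\lambda_j)\}(\beta-\Pi_j\beta).
\]
By \eqref{eq:growth}, both $\max|r|$ and the total variation of $r$ on $[0,\lambda_m]$ are at most $M^{\delta/2}$. Hence $\|f_2\|_\infty\lesssim M^{\delta/2}m^{-\alpha}\log m$, which is of smaller order than the bound for $f_1$.
\end{proof}

In Lemmas \ref{lem:win}--\ref{lem:run}, $b_j$ denotes the coefficients of \eqref{eq:ex}, and only (A1) is assumed. Set
\[
\nu=\lfloor\log_2N\rfloor,\quad k_*=\{(2\gamma-1-2\alpha)\nu/a\}^{1/2},\quad k=\lfloor k_*-C_0\log\nu\rfloor,\quad J=2^{\nu+k}.
\]
The constant $C_0$ is fixed in the proof of Lemma \ref{lem:comp}. Note that $J/N\to\infty$, $J\preceq N$ and
\begin{equation}\label{eq:kstar}
2^{ak_*^2}\asymp N^{2\gamma-1-2\alpha}.
\end{equation}
Call $x_1,\ldots,x_{J+1}$ \emph{admissible} if $|x_j-\lambda_j|\le\frac14\min_{i\le J+1}(\lambda_i-\lambda_{i+1})$ for each $j$. Then $x_j\asymp j^{-a}$ and $x_j-x_{j+1}\asymp j^{-a-1}$, with constants that depend only on those in (A1). All bounds below are uniform over admissible nodes. For a polynomial $r$, write
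\[
\En(r)=\sum_{j\le J}j^{-a}b_j^2r(x_j)^2 .
\]

The next lemma passes from an interval to the nodes. It combines two known devices: a weight that confines the maximum \citep{MS}, and a derivative bound that controls a polynomial between grid points \citep{EZ}.

\begin{Lemma}\label{lem:win}
There is a constant integer $D\ge1$ with the following property. Put $\Lambda=x_{Dp}$. For a nonzero polynomial $r$ of degree at most $p$, let
\[
R(x)=r(x)(1-x/\Lambda)^{7p},\qquad B=\max_{[0,\Lambda]}|R| .
\]
Then there is a nonempty set $W\subset(p,J)$ of consecutive integers on which $r(x_j)$ has constant sign and $|r(x_j)|\ge B/2$. Its largest element $m$ satisfies
\[
m\lesssim N,\qquad |W|\gtrsim N(m/N)^{1+a/2}.
\]
\end{Lemma}

\begin{proof}
On $[0,\Lambda/4]$ we have $|r|\le(4/3)^{7p}B$. Chebyshev's inequality then gives $|r|\le14^p(4/3)^{7p}B$ on $[0,\Lambda]$. On $[\Lambda/2,\Lambda]$ it follows that $|R|\le\{14(2/3)^7\}^pB<B$.

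The polynomial $U(y)=R(\Lambda y^2)$ has degree at most $16p$. By the above, $|U|$ attains its maximum $B$ over $[-1,1]$ at some $y^*\in[0,2^{-1/2}]$. Bernstein's inequality gives $|U'|\le32pB$ on $[0,0.8]$. With $\eta=1/(128p)$, the function $U$ therefore has constant sign and modulus at least $B/2$ on $[y^*,y^*+2\eta]$.

For $j\ge Dp$, put $y_j=(x_j/\Lambda)^{1/2}\le1$. Then
\[
0<y_j-y_{j+1}\le y_j\,\frac{x_j-x_{j+1}}{x_j}\le \frac{Cy_j}{j},
\]
where $C$ does not depend on $D$. Fix $D$ so that these steps are at most $\eta/4$. Now $y_{Dp}=1$ and $y_j\asymp(p/j)^{a/2}=p^{-1}(N/j)^{a/2}$, so $y_J<\eta$.

Let $W$ be the set of $j$ with $y^*+\eta\le y_j\le y^*+2\eta$. These $y_j$ span a length of at least $\eta/2$. From $y_m\ge\eta$ we get $m\lesssim N$, and from $y_j\le2y_m$ we get $j\asymp m$ on $W$. The steps within $W$ are thus $O\{p^{-1}(p/m)^{1+a/2}\}$, whence
\[
|W|\gtrsim(m/p)^{1+a/2}=N(m/N)^{1+a/2}.
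\]
Finally, on $W$ the number $r(x_j)$ has the sign of $U(y_j)$ and at least its modulus.
\end{proof}

\begin{Lemma}\label{lem:comp}
For a suitable constant $C_0$, there is a polynomial $g$ of degree at most $p$, with $g(0)=1$ and all its roots in $[x_J,\infty)$, such that $\En(g)\le J^{-a-2\alpha}$.
\end{Lemma}

\begin{proof}
Fix an integer $h_0$ with $2ah_0\ge a+2\gamma$. Put
\[
j_0=\lfloor p/4\rfloor,\quad h=\nu+k+1+h_0,\quad \ell=\lceil p/(2h)\rceil,\quad z=x_{j_0+1},
\]
and $x_*=z/\ell^2$. Since $h\asymp\nu$, we have $x_*\asymp\nu^2N^{-a}$, and in particular $x_*\ge x_J$. Define
\[
P(x)=\prod_{i=0}^{\nu+k}(1-x/x_{2^i}),\qquad g(x)=P(x)\,G_{\ell,h,z}(x)\prod_{j\le j_0}(1-x/x_j).
\]
The degree of $g$ is at most $\nu+k+1+3p/4\le p$, and its roots are as claimed.

For $x\ge0$,
\[
|P(x)|\le P_*\max(1,x/x_*)^{\nu+k+1},\qquad P_*=\prod_{i=0}^{\nu+k}\max(1,x_*/x_{2^i}).
\]
As $x_*/x_{2^i}\le C\nu^22^{a(i-\nu)}$, summing an arithmetic progression gives
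\[
\log_2P_*\le\tfrac a2(k+C_1\log\nu)^2,
\]
where $C_1$ does not depend on $C_0$. Choose $C_0=C_1+1$, so that $k+C_1\log\nu\le k_*-\log\nu$.

The value $g(x_j)$ vanishes if $j\le j_0$ or if $j\le J$ is a power of two. For the other $j\le J$ we have $b_j=j^{-\gamma}$, and \eqref{eq:G} gives $|g(x_j)|\le P_*\min(1,x_*/x_j)^{h_0}$. Splitting the sum at $j=x_*^{-1/a}$, we obtain
\[
\En(g)\lesssim P_*^2\,x_*^{(a+2\gamma-1)/a}\le P_*^2\,\nu^CN^{1-a-2\gamma}.
\]
By \eqref{eq:kstar} and $J\le2^kN$,
\[
\log_2\{\En(g)J^{a+2\alpha}\}\le a(k_*-\log\nu)^2-ak_*^2+C(k_*+\log\nu).
\]
The right side is negative for large $p$, because $k_*\asymp\sqrt\nu$.
\end{proof}

We now show that a risk this small forces a long run of large coefficients.

\begin{Lemma}\label{lem:run}
Fix $K\ge1$. Suppose that $\deg r\le p$, $r(0)=1$ and $\En(r)\le KJ^{-a-2\alpha}$. Then there is a set $W\subset(p,J)$ of consecutive integers, with $|W|\succeq N$, on which $r(x_j)$ has constant sign and
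\[
b_j|r(x_j)|\succeq N^{-\alpha-1/2}.
\]
The constants, and the lower limit on $p$, may depend on $K$.
\end{Lemma}

\begin{proof}
Take $R$, $B$, $W$ and $m$ from Lemma \ref{lem:win}. For $1\le i\le k$, put $z_i=x_{2^{\nu+i}}\in(0,\Lambda)$. Keeping one term of $\En(r)$ gives
\begin{equation}\label{eq:small}
|R(z_i)|\le|r(z_i)|\le K^{1/2}2^{-(k-i)(a+2\alpha)/2}.
\end{equation}
Since $x_j-x_{2j}\gtrsim x_j$ for $2j\le J$, there is a constant $\chi<1$ with $z_{i+1}\le\chi z_i$. Hence $z_l/|z_l-z_i|\le(1-\chi^{|l-i|})^{-1}$ for $l\ne i$. Put $\Gamma=\prod_{l\ge1}(1-\chi^l)^{-2}<\infty$. By \eqref{eq:small}, there is a constant $k_0$ such that $k'=k-k_0$ satisfies $\Gamma\sum_{i\le k'}|R(z_i)|\le1/2$.

Consider the divided difference of $R$ at $0,z_1,\ldots,z_{k'}$. As $R(0)=1$, Lagrange's formula gives
\[
\big|R[0,z_1,\ldots,z_{k'}]\big|\prod_{i\le k'}z_i
\ \ge\ 1-\sum_{i\le k'}|R(z_i)|\prod_{l\le k',\,l\ne i}\frac{z_l}{|z_l-z_i|}\ \ge\ \frac12 .
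\]
This divided difference equals $R^{(k')}(\xi)/k'!$ for some $\xi\in[0,\Lambda]$. Applying Markov's inequality $k'$ times to $R$, whose degree is at most $8p$, we get
\[
|R^{(k')}(\xi)|\le(128p^2/\Lambda)^{k'}B\le(CN^a)^{k'}B .
\]
Now $N^az_i\asymp2^{-ai}$ and $k'=k_*-O(\log\nu)$. With \eqref{eq:kstar}, this yields
\begin{equation}\label{eq:B}
B\ge C^{-k'}2^{ak'^2/2}\succeq N^{\gamma-\alpha-1/2}.
\end{equation}

Restrict $\En(r)$ to $W$, and use $b_j\ge j^{-\gamma}$, Lemma \ref{lem:win} and \eqref{eq:B}:
\[
KN^{-a-2\alpha}\ge\En(r)\gtrsim B^2m^{-a-2\gamma}N(m/N)^{1+a/2}\succeq N^{-a-2\alpha}(N/m)^{a/2+2\gamma-1}.
\]
The last exponent is positive, so $m\succeq N$, and hence $|W|\succeq N$. On $W$ we have $b_j|r(x_j)|\ge m^{-\gamma}B/2\succeq N^{-\alpha-1/2}$, because $m\lesssim N$.
\end{proof}

\begin{Lemma}\label{lem:fej}
Assume (A3). Let $f\in L^2$, and suppose that on a set $W$ of consecutive positive integers the numbers $\ip{f}{\phi_j}$ have a common sign and modulus at least $A$. Then $\|f\|_q\ge A|W|^{1-1/q}/3$.
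\end{Lemma}

\begin{proof}
Choose integers $c$ and $w\ge|W|/2$ with $c+i\in W$ whenever $|i|<w$. Each system in (A3) satisfies $\phi_{c+i}(t)+\phi_{c-i}(t)=2\phi_c(t)\cos(\pi it)$. Therefore
\[
\Psi(t):=\sum_{|i|<w}\Big(1-\frac{|i|}w\Big)\phi_{c+i}(t)=\phi_c(t)\sum_{|i|<w}\Big(1-\frac{|i|}w\Big)\cos(\pi it).
\]
The last sum is a Fej\'er kernel. It takes values in $[0,w]$ and has integral one over $[0,1]$. So $\|\Psi\|_{q'}\le\sqrt2\,w^{1/q}$, where $1/q+1/q'=1$. Since $|\ip{f}{\Psi}|\ge Aw$, H\"older's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
If $E_p=0$, then $\beta_p=\beta$. Otherwise rescale so that $K_\alpha(\beta)=1$, which does not change $r_p$, and apply Lemma \ref{lem:up}. For $\alpha\ge\delta$ its bound decreases in $M$, and $M\gtrsim N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}(a)]
Take $x_j=\lambda_j$. The polynomial of Lemma \ref{lem:comp} satisfies $0\le g\le1$ on $[0,\lambda_J]$. Hence
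\begin{equation}\label{eq:pop}
\En(r_p)\lesssim E_p\lesssim\En(g)+\sum_{j>J}\lambda_jb_j^2\lesssim J^{-a-2\alpha}.
\end{equation}
Lemma \ref{lem:run} thus applies to $r_p$. As $\ip{\beta-\beta_p}{\phi_j}=b_jr_p(\lambda_j)$, Lemma \ref{lem:fej} gives
\[
\|\beta_p-\beta\|_q\succeq N^{-\alpha-1/2}N^{1-1/q}=N^{\delta-\alpha}.
\]
Summing \eqref{eq:Ep} over $W$ alone gives $E_p\succeq N^{-a-2\alpha}$. So $N\lesssim M\preceq N$ in Lemma \ref{lem:up}, applied to $\beta/K_\alpha(\beta)$, and the upper bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}(b)]
The hypothesis reads $\zeta\le N^{-a-\gamma-2}$. Put $u=\hat v_C-\Vh\beta$, so that $\|u\|_2\lesssim\zeta$, and put $\epsilon=\zeta J^{a+1}\preceq N^{-\gamma-1}$.

\emph{Step 1: spectral perturbation.} The operator norm of $\Vh-\V$ is at most $\zeta$. Hence the spectrum of $\Vh$ lies in $[-\zeta,\infty)$. By the min--max principle, its $J+1$ largest eigenvalues $x_j$ satisfy $|x_j-\lambda_j|\le\zeta$. They are admissible, since $\epsilon\to0$.

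Let $\psi_j$ be corresponding unit eigenfunctions. We have $\|(\V-\lambda_j)\psi_j\|_2\le2\zeta$, and the rest of the spectrum of $\V$ is at distance $\gtrsim j^{-a-1}$ from $\lambda_j$. After a choice of sign, $\|\psi_j-\phi_j\|_2\lesssim\epsilon$ for $j\le J$. Therefore
\[
\hat b_j:=\ip{\hat v_C}{\psi_j}/x_j=\ip{\beta}{\psi_j}+\ip{u}{\psi_j}/x_j=b_j+O(\epsilon).
\]
As $\epsilon=o(J^{-\gamma})$, we get $b_j/2\le\hat b_j\le2b_j$ for $j\le J$.

Let $\Q$ be the orthogonal projection onto the complement of $\psi_1,\ldots,\psi_J$. On its range, $\Vh$ has spectrum in $[-\zeta,x_J]$. Moreover,
\begin{equation}\label{eq:tail}
\|\Q\beta\|_2\le\Big\|\beta-\sum_{j\le J}b_j\psi_j\Big\|_2\lesssim J^{-\alpha}+\epsilon\sum_jb_j\lesssim J^{-\alpha}.
\end{equation}

\emph{Step 2: the estimator is well defined.} Let $\theta=s(\Vh)\hat v_C$ with $s\ne0$ and $\deg s<p$. Apply Lemma \ref{lem:win} to $s$, obtaining $R$, $B$ and $m$. On $[-\zeta,0]$ we have $|s|\le|R|$, and Chebyshev's inequality gives
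\[
|R|\le B\exp\{Cp(\zeta/\Lambda)^{1/2}\}\le2B,
\]
because $p^2\zeta/\Lambda\lesssim N^a\zeta\to0$. The projection of $\hat v_C=\Vh\beta+u$ on the negative eigenspaces of $\Vh$ has norm $O(\zeta)$. Keeping only $x_m$ among the positive eigenvalues, we find, for some $c>0$,
\[
\ip{\theta}{\Vh\theta}\ge x_m^3\hat b_m^2s(x_m)^2-C\zeta^3B^2\ge B^2(cN^{-3a-2\gamma}-C\zeta^3)>0 .
\]

\emph{Step 3: a competitor.} For $\theta=s(\Vh)\hat v_C$, write $r(x)=1-xs(x)$ and $f=\beta-\theta$. Then
\begin{equation}\label{eq:f}
f=r(\Vh)\beta-s(\Vh)u,\qquad \ip{f}{\psi_j}=r(x_j)\hat b_j-\ip{u}{\psi_j}/x_j\quad(j\le J).
\end{equation}
Up to an additive constant, the criterion in \eqref{eq:hat} equals $F(f)=\ip{f}{\Vh f}+2\ip{f}{u}$. Put $H(f)=\sum_{j\le J}x_j\ip{f}{\psi_j}^2$ and $\En_0=J^{-a-2\alpha}$. Since $\|u\|_2^2/x_J\lesssim\zeta^2J^a\le\En_0$, the second identity in \eqref{eq:f} gives
\begin{equation}\label{eq:H}
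H(f)\lesssim\En(r)+\En_0,\qquad \En(r)\lesssim H(f)+\En_0 .
\end{equation}

Let $f_g$ correspond to the polynomial $r=g$ of Lemma \ref{lem:comp}. Then $H(f_g)\lesssim\En_0$. On $[-\zeta,x_J]$, each linear factor of $g$, normalized to equal one at zero, lies in $[0,1+\zeta/x_J]$. Hence $|g|\le2$ and $|g'|\le2p/x_J$ there, so the associated $s$ satisfies $|s|\le2p/x_J$. By \eqref{eq:tail} and \eqref{eq:f},
\[
\|\Q f_g\|_2\lesssim J^{-\alpha}+pJ^a\zeta\lesssim J^{-\alpha}.
\]
It follows that $\|f_g\|_2^2\le H(f_g)/x_J+\|\Q f_g\|_2^2\lesssim J^{-2\alpha}$, and that
\[
F(f_g)\le H(f_g)+x_J\|\Q f_g\|_2^2+2\|u\|_2\|f_g\|_2\lesssim\En_0 .
\]

\emph{Step 4: the minimizer.} Now let $f=\beta-\hat\beta_p$, with polynomial $r$. If $\|f\|_2\ge N^{\delta-\alpha}$, we are done, since $\|f\|_q\ge\|f\|_2$. Otherwise $\|f\|_2\le N^{1/2-\alpha}$. Using $F(f)\le F(f_g)$, we get
\[
H(f)\le F(f)+\zeta\|f\|_2^2+2\|u\|_2\|f\|_2\lesssim\En_0 .
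\]
By \eqref{eq:H}, Lemma \ref{lem:run} applies to $r$, with a constant $K$ that does not depend on $p$, $\hat v_A$ or $\hat v_C$. For $j$ in the resulting set $W$, Step 1 and \eqref{eq:f} give
\[
\ip{f}{\phi_j}=r(x_j)\hat b_j+O(\zeta J^a+\epsilon N^{1/2-\alpha}).
\]
The main term has constant sign on $W$ and modulus $\succeq N^{-\alpha-1/2}$. The remainder is $\preceq N^{-\alpha-3/2}$, because $\gamma\ge\alpha+1$. Lemma \ref{lem:fej} now gives $\|f\|_q\succeq N^{\delta-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
By \eqref{eq:Ep}, $r_p$ is the same for all slopes $\sum_j\sigma_jb_j\phi_j$ with $\sigma_j=\pm1$. All of them lie in $\mathcal B_\alpha$. The bound \eqref{eq:pop} uses only (A1), so Lemma \ref{lem:run} supplies a finite set $W_p\subset(p,\infty)$ for each large $p$. Choose an infinite set $\mathcal P$ of such $p$ for which the sets $W_p$ are disjoint.

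By (A2), $\|\phi_j\|_1\ge1/\|\phi_j\|_\infty\gtrsim1$. Averaging over $t$ shows that, for $p\in\mathcal P$, there is a point $t_p$ with
\[
A_p:=\sum_{j\in W_p}b_j|r_p(\lambda_j)\phi_j(t_p)|\succeq N^{1/2-\alpha}.
\]
Let $\xi_p$, $p\in\mathcal P$, be independent symmetric signs. For $j\in W_p$, set $\sigma_j=\xi_p\,\mathrm{sgn}\{r_p(\lambda_j)\phi_j(t_p)\}$, with $\mathrm{sgn}\,0=1$. Set $\sigma_j=1$ for all other $j$.

For the resulting slope, $\beta-\beta_p$ is a uniformly convergent series of continuous functions. Its value at $t_p$ is $\xi_pA_p$ plus a variable independent of $\xi_p$. Thus $\|\beta-\beta_p\|_\infty\ge A_p$ with probability at least $1/2$. By Fatou's lemma, with probability at least $1/2$ this happens for infinitely many $p\in\mathcal P$. The final equivalence follows from Theorem \ref{thm:up}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
With probability tending to one, $\zeta\le n^{-\rho}$. On this event Theorem \ref{thm:low}(b) holds simultaneously for $p_0\le p\le n^{\rho\kappa}$. Its lower bound is positive and tends to infinity with $p$. This proves (a), and also (b) for $p\ge p_0$.

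For each of the finitely many $p<p_0$, the population Gram matrix in \eqref{eq:hat} is positive definite, since all $b_j$ are nonzero and the $\lambda_j$ are distinct. Hence $\hat\beta_p$ is well defined with probability tending to one, and $\|\hat\beta_p-\beta_p\|_2\to0$ in probability. Finally $\beta_p\ne\beta$, because $r_p$ cannot vanish at every $\lambda_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
For (a), take $\theta=\beta-g_0(\V)\beta\in\KS_p$. By \eqref{eq:g0}, the bound $\sum_{j\ge m}b_j\lesssim m^{-\alpha}$ and $ah>\alpha$,
\[
\|\theta-\beta\|_\infty\lesssim\sum_jb_j|g_0(\lambda_j)|\lesssim N^{-\alpha}.
\]
For (b), use $M\gtrsim N$ and $S\lesssim M^a$ from the proof of Lemma \ref{lem:up}. Only powers of two carry nonzero coefficients, so
\[
\sum_{j\le M}|b_jr_p(\lambda_j)|\le E_p^{1/2}\Big(\sum_{2^i\le M}\lambda_{2^i}^{-1}\Big)^{1/2}\lesssim M^{-\alpha}.
\]
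For $j>M$, \eqref{eq:growth} gives $|r_p(\lambda_j)|\lesssim1$, and these terms also contribute $O(M^{-\alpha})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Babii et al.(2024)]{BCT} Babii, A., Carrasco, M. \& Tsafack, I. (2024), `Functional partial least-squares: adaptive estimation and inference', arXiv:2402.11134.

\bibitem[Borwein \& Erd\'elyi(1995)]{BE} Borwein, P. \& Erd\'elyi, T. (1995), \emph{Polynomials and Polynomial Inequalities}, Springer, New York.

\bibitem[Butler \& Denham(2000)]{BD} Butler, N. A. \& Denham, M. C. (2000), `The peculiar shrinkage properties of partial least squares regression', \emph{J. R. Stat. Soc. Ser. B} {\bf 62}, 585--593.

\bibitem[Caruso \& Michelangeli(2019)]{CM} Caruso, N. \& Michelangeli, A. (2019), `Convergence of the conjugate gradient method with unbounded operators', arXiv:1908.10110.

\bibitem[de Jong(1993)]{deJong} de Jong, S. (1993), `PLS fits closer than PCR', \emph{J. Chemometrics} {\bf 7}, 551--557.

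\bibitem[Delaigle \& Hall(2012)]{DH} Delaigle, A. \& Hall, P. (2012), `Methodology and theory for partial least squares applied to functional data', \emph{Ann. Stat.} {\bf 40}, 322--352.

\bibitem[Ehlich \& Zeller(1964)]{EZ} Ehlich, H. \& Zeller, K. (1964), `Schwankung von Polynomen zwischen Gitterpunkten', \emph{Math. Z.} {\bf 86}, 41--44.

\bibitem[Foschi(2025)]{Foschi} Foschi, P. (2025), `The geometry of PLS shrinkages', arXiv:2510.14430.

\bibitem[Hall \& Horowitz(2007)]{HH} Hall, P. \& Horowitz, J. L. (2007), `Methodology and convergence rates for functional linear regression', \emph{Ann. Stat.} {\bf 35}, 70--91.

\bibitem[Hanke(1995)]{Hanke} Hanke, M. (1995), \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}, Longman, Harlow.

\bibitem[Holzmann \& Wilk(2026)]{HW} Holzmann, H. \& Wilk, K. (2026), `Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components', arXiv:2607.01931.

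\bibitem[Lingj{\ae}rde \& Christophersen(2000)]{LC} Lingj{\ae}rde, O. C. \& Christophersen, N. (2000), `Shrinkage structure of partial least squares', \emph{Scand. J. Stat.} {\bf 27}, 459--473.

\bibitem[Mhaskar \& Saff(1985)]{MS} Mhaskar, H. N. \& Saff, E. B. (1985), `Where does the sup norm of a weighted polynomial live?', \emph{Constr. Approx.} {\bf 1}, 71--91.

\bibitem[Nemirovskii \& Polyak(1984)]{NP} Nemirovskii, A. S. \& Polyak, B. T. (1984), `Iterative methods for solving linear ill-posed problems under precise information. I', \emph{Engrg. Cybernetics} {\bf 22}(3), 1--11.

\bibitem[Phatak \& de Hoog(2002)]{PdH} Phatak, A. \& de Hoog, F. (2002), `Exploiting the connection between PLS, Lanczos methods and conjugate gradients: alternative proofs of some properties of PLS', \emph{J. Chemometrics} {\bf 16}, 361--367.

\bibitem[R\"ude(2026)]{Rude} R\"ude, U. (2026), `Conjugate gradient methods are not efficient: experimental study of the locality limitation', arXiv:2601.10322.

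\bibitem[Velikanov \& Yarotsky(2022)]{VY} Velikanov, M. \& Yarotsky, D. (2022), `Tight convergence rate bounds for optimization under power law spectral conditions', arXiv:2202.00992.

\bibitem[Yan \& Yao(2026a)]{YYa} Yan, S. \& Yao, F. (2026a), `Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality', arXiv:2608.25468.

\bibitem[Yan \& Yao(2026b)]{YYb} Yan, S. \& Yao, F. (2026b), `Functional principal component analysis: minimax optimality from sparse to dense designs and beyond', arXiv:2611.24228.

\bibitem[Yao et al.(2005a)]{YMWa} Yao, F., M\"uller, H.-G. \& Wang, J.-L. (2005a), `Functional data analysis for sparse longitudinal data', \emph{J. Am. Stat. Assoc.} {\bf 100}, 577--590.

\bibitem[Yao et al.(2005b)]{YMWb} Yao, F., M\"uller, H.-G. \& Wang, J.-L. (2005b), `Functional linear regression analysis for longitudinal data', \emph{Ann. Stat.} {\bf 33}, 2873--2903.

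\bibitem[Zhou \& Lockhart(2020)]{ZL} Zhou, Z. \& Lockhart, R. A. (2020), `Partial least squares for sparsely observed curves with measurement errors', arXiv:2003.11542.

\bibitem[Zygmund(1959)]{Zyg} Zygmund, A. (1959), \emph{Trigonometric Series}, Vol. I, 2nd edn, Cambridge University Press, Cambridge.

\end{thebibliography}

\end{document}
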